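# Self-triggered Stabilization with Convex Output Quantizers under DoS: Optimal Zoom Factors and the Exact Threshold for Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much denial-of-service (DoS) a self-triggered linear system can tolerate when the encoder only reports which of $M$ convex cells contains the current output. The plant is noise-free, controllable and observable, and its initial state has a known bound. Packets are acknowledged, and the attack duration is limited on average from the initial time. For every such plant we characterize, up to boundary cases, the factors by which an estimation error bound can contract in attack-free steps and expand in attacked steps. This gives the best possible constants in the DoS condition of Liu et al. (2023). Under a further observability condition, satisfied by almost every plant with no more outputs than states, we give a necessary and sufficient condition for exponential stabilization in terms of $M$, the inter-sampling time and the attack ratio. The required rate is the usual data-rate bound plus an explicit penalty, to which stable modes can contribute.

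## 1 Introduction

A networked controller has to work with few transmissions, short packets, and a channel that may be jammed. Self-triggered sampling addresses the first constraint and zooming quantizers (Brockett and Liberzon, 2000) the second. Wakaiki (2023) combined the two for quantized state measurements.

Jamming is commonly modeled by limits on its duration and frequency (De Persis and Tesi, 2015). When the state is measured, Feng et al. (2021) showed that it suffices to divide the classical minimum data rate (Nair and Evans, 2003; Tatikonda and Mitter, 2004) by the guaranteed fraction of successful transmissions. When only the output is quantized, sufficient conditions were given by Wakaiki et al. (2020) and Liu et al. (2022).

The closest work is Liu et al. (2023, Thm. 4.1), which treats self-triggering, output quantization and DoS together. Its error bound shrinks by a factor $\omega_1<1$ per attack-free step and grows by a factor $\omega_a$ per attacked step. Exponential stability follows if the attack ratio $\rho$ satisfies

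$$\rho<\frac{\log(1/\omega_1)}{\log(\omega_a/\omega_1)}. \tag{1}$$

The two factors come from norm estimates for a Luenberger observer, and the authors observe that the result is conservative.

We ask for the true limit. We keep their assumptions and packet size, and the encoder still reports a convex cell containing the current output. The cells, the triggering rule and the estimator are redesigned. Our contributions are the following.

- **c1)** For every controllable and observable plant, we determine the attainable pairs $(\omega_1,\omega_a)$ up to boundary cases, and hence the supremum of the right side of (1) (Theorem 3.1 and Corollary 3.1).
- **c2)** Under a generic observability condition, we give a necessary and sufficient condition for exponential stabilization with a prescribed inter-sampling time (Theorem 4.1). With several outputs it can go beyond every bound of the form (1).
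- **c3)** Under the same condition, we identify exactly when convex output quantization needs a higher rate than the usual data-rate bound (Remark 4.1).

Two ideas are borrowed. Measuring progress by $k$-dimensional volumes, and cutting inflated uncertainty sets at several scales, come from contextual search (Paes Leme and Schneider, 2018; Liu, Paes Leme and Schneider, 2021). The role of eigenvalues whose ratio is a root of unity was identified by Park and Sahai (2013) for unquantized filtering. Jungers et al. (2018) applied the Skolem–Mahler–Lech theorem to observability under packet loss.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball, and $\log^+=\max\{\log,0\}$. For a linear functional $\xi$, the width $w(X,\xi)$ is the length of the interval $\xi(X)$. The letter $c$ denotes positive constants and $P(s)$ denotes functions of the form $c(1+s)^c$. Both may change from line to line, and neither depends on the initial state or the attack sequence.

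## 2 Preliminaries and Problem Formulation

Consider

$$x_{s+1}=Ax_s+Bu_s,\qquad y_s=Cx_s, \tag{2}$$

with $x_s\in\mathbb R^n$ and $y_s\in\mathbb R^p$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. We assume $\mu:=\max_i|\lambda_i|\ge1$, since otherwise $u=0$ is stabilizing. The controller-to-actuator channel is ideal. Put $h(s)=1$ if the sensor-to-controller channel is attacked at time $s$ and $h(s)=0$ otherwise, and let $\Phi(s)=\sum_{i<s}h(i)$.

**Assumption 2.1 (Controllability and observability).** $(A,B)$ is controllable and $(C,A)$ is observable.

**Assumption 2.2 (Initial state bound).** A bound $\|x_0\|_\infty\le E_{in}$ is known.

**Assumption 2.3 (Acknowledgments).** Delivered packets are acknowledged without delay.

**Assumption 2.4 (DoS duration).** For given $\kappa\ge0$ and $\rho\in[0,1)$, we have $\Phi(s)\le\kappa+\rho s$ for all $s$.

The *record* at time $s$ lists the earlier sampling times, which of them were blocked, and the symbols delivered. Both ends of the channel know it.

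**Definition 2.1.** Given $s$ and the record, a *scheme* decides whether to sample at $s$. If it does, it partitions $\mathbb R^p$ into at most $M\ge2$ convex cells, and the index of the cell containing $y_s$ is delivered unless $h(s)=1$. The input $u_s$ is a function of the record at time $s+1$.

The record is constant between samples, so each sampling time can be computed at the previous one. Thus schemes are self-triggered. The design of Liu et al. (2023) is a scheme with $M=N^p$, where $N$ is the number of levels per output, and with $\rho=1/\nu_d$ in their notation.

A scheme has *dwell time* $\tau\in\mathbb N$ if it never samples in the $\tau-1$ steps after a delivery. It has *average inter-sampling time at least* $\tau$ if every attack-free run has at most $c+s/\tau$ samples in $[0,s)$. The first property implies the second.

**Definition 2.2.** A scheme attains the *decay rate* $\omega$ if, for some $\Omega$, we have $\|x_s\|_\infty\le\Omega E_{in}\omega^s$ for all $s$ and all initial states and attacks allowed above. It is *exponentially stabilizing* if this holds for some $\omega<1$.

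By scaling we take $E_{in}=1$. Let $X_s$ be the set of initial states consistent with the record at time $s$. The record determines $x_s-A^sx_0$. Hence a delivery at time $s$ intersects $X_s$ with the preimage of a convex set under $CA^s$, and the sets $X_s$ are convex and decreasing.

**Lemma 2.1.** *A scheme with decay rate $\omega$ satisfies $\operatorname{diam}A^sX_s\le c\,\omega^s$. Conversely, sampling and encoding rules that guarantee this bound can be completed to a scheme with decay rate $\omega$.*

*Proof.* The set of possible values of $x_s$ is a translate of $A^sX_s$, which gives the first claim. For the second, shift the cells by the known forced response. Let $\hat x_s$ be any state consistent with the record, and put $u_s=K\hat x_s$ with $A+BK$ nilpotent. The claim follows from $x_{s+1}=(A+BK)x_s+BK(\hat x_s-x_s)$. ∎

We use three standard facts about a convex body $X\subset\mathbb R^n$ (see Schneider, 2014).

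**(F1)** The largest inscribed ellipsoid $z+\mathcal E$, with $\mathcal E$ centered at $0$, satisfies $X\subset z+n\mathcal E$. Denote its semi-axes by $a_1(X)\ge\dots\ge a_n(X)$. Up to factors depending only on $n$,

$$\operatorname{vol}(X+r\mathbb B)\asymp\prod_i\max\{a_i,r\},\qquad \mathcal V_k(X):=\max_{z_i\in X-X}|z_1\wedge\dots\wedge z_k|\asymp a_1\cdots a_k .$$

**(F2)** A slab $\{t\le\xi\le t+t'\}$ contains at most the fraction $nt'/w(X,\xi)$ of the volume of $X$.

**(F3)** Let $S_X(z)$ be $|z|$ times the $(n-1)$-volume of the projection of $X$ along $z$. It is a seminorm in $z$ and is monotone in $X$. If $z\ne0$ and $\ell$ is the largest number with $\ell z\in X-X$, then $\operatorname{vol}X\le\ell S_X(z)\le n\operatorname{vol}X$.

## 3 Self-triggered Control: General Plants

### 3.1 Self-triggering and encoding scheme

The following construction serves both main theorems. Fix a window length $L$, a dwell time $\tau$, and $\sigma>0$ such that $M_\sigma:=(1/M+n\sigma)^{-1}>1$. At each $s\in\{0,L,2L,\dots\}$, choose from the record origin-symmetric convex bodies $D_1\supset\dots\supset D_q$.

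For $t\in[s,s+L)$, call $D_k$ *active* at time $t$ if

$$w(D_k,\xi)<\sigma\,w(X_t,\xi)\quad\text{for some }\xi=\eta^\top CA^t,\ \eta\in\mathbb R^p. \tag{3}$$

The sensor samples at $t$ if some body is active and no packet was delivered in the previous $\tau-1$ steps.

At a sampling time, take $\xi$ satisfying (3) for the largest active body. It then satisfies (3) for all active bodies. Let $n_k$ count the packets delivered so far in this window while $D_k$ was active, and form the measure

$$\nu(\cdot)=\sum_{k\text{ active}}M_\sigma^{n_k}\,\frac{\operatorname{vol}\big(\cdot\cap(X_t+D_k)\big)}{\operatorname{vol}(X_s+D_k)} .$$

Choose $M-1$ thresholds for $\xi$ that split $\mathbb R^n$ into slabs of equal $\nu$-measure. Since $\xi(x_0)$ equals $\eta^\top y_t$ minus a known number, these thresholds define convex cells for $y_t$.

Thresholds outside the interior of $\xi(X_t)$ are discarded. Then $X_{t+1}$ still lies in one of the closed slabs, and it has nonempty interior. We identify it with its closure.

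**Lemma 3.1.** *At the end of the window, $\operatorname{vol}(X_{s+L}+D_k)\le qM_\sigma^{-n_k}\operatorname{vol}(X_s+D_k)$ for every $k$.*

*Proof.* The sum $\sum_{k=1}^qM_\sigma^{n_k}\operatorname{vol}(X_t+D_k)/\operatorname{vol}(X_s+D_k)$ equals $q$ at $t=s$. We show that a delivery cannot increase it.

Inactive terms do not increase. For active $k$, the set $X_{t+1}+D_k$ lies in $X_t+D_k$, and also in the selected slab widened by $w(D_k,\xi)/2$ on each side. By (F2) and (3), the two margins contain at most the fraction $n\sigma$ of $X_t+D_k$. The slab itself has measure $\nu(\mathbb R^n)/M$. So the sum of the active terms is multiplied by at most $1/M+n\sigma$, which offsets the increments of the counters. ∎

Below, $b(s)\le\Phi(s)$ denotes the number of blocked samples in $[0,s)$. It is known from the record.

### 3.2 Resilient control

Let $H(\theta)=\sum_i\log^+(|\lambda_i|/\theta)$. Choose $m\ge1$ such that every root of unity that is a ratio of two nonzero eigenvalues is an $m$-th root of unity. For an eigenvalue $\lambda\ne0$ put

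$$d_\lambda=\frac1m\min\Big\{\#\{0\le r<m:CA^rz\ne0\}\;:\;z\in\mathbb C^n\setminus\{0\},\ A^mz=\lambda^mz\Big\}.$$

This is the smallest fraction of steps that must be jammed to hide such a mode, and it corresponds to the eigenvalue cycles of Park and Sahai (2013). Observability gives $d_\lambda>0$, and $d_\lambda=1$ if $m=1$.

For $0<\omega_1\le\omega_a$ consider the conditions

$$H(\omega_1)<\log M,\qquad |\lambda|<\omega_1^{1-d_\lambda}\omega_a^{d_\lambda}\quad\text{for all eigenvalues }\lambda\ne0. \tag{4}$$

Under (4), fix $\sigma$ with $H(\omega_1)<\log M_\sigma$, and put $g_k=\min\{\log M_\sigma,\;k\log(\omega_a/\omega_1)\}$. For a subspace $V$ of dimension $k\ge1$, let $\chi_L(V)$ be the factor by which $A^L$ multiplies $k$-volume on $V$. Let $J_\delta(V)=\{0\le j<L:\|CA^j|_V\|>\delta\}$.

**Lemma 3.2.** *Let $A$ be invertible, $(C,A)$ observable, and (4) hold. For every $\varepsilon>0$ there are $L$ and $\delta>0$ such that, for all $k$ and all $k$-dimensional $V$,*

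$$\chi_L(V)\,\omega_1^{-kL}\,e^{-g_k\#J_\delta(V)}<\varepsilon. \tag{5}$$

*Proof.* *Step 1: invariant subspaces.* For an $A^m$-invariant subspace $W$, put $d(W)=\frac1m\#\{0\le r<m:CA^rW\ne0\}$. Let $H_W$ be the sum of $\log^+(|\lambda|/\omega_1)$ over the eigenvalues $\lambda^m$ of $A^m|_W$. We claim that $F(W):=H_W-d(W)H(\omega_1)\le0$.

The function $F$ takes finitely many values, and $F(AW)=F(W)$. Moreover $H_{W+W'}+H_{W\cap W'}=H_W+H_{W'}$, while $d$ satisfies the same relation with $\le$. Hence

$$F(W+W')+F(W\cap W')\ge F(W)+F(W').$$

If $W$ is a maximizer of largest dimension, then $W+AW$ is also a maximizer, so $AW=W$. By observability, $W=0$ or $d(W)=1$. In both cases $F(W)\le0$.

*Step 2: one subspace.* Let $f_L(V)$ be the logarithm of the left side of (5) with $\delta=0$, and let $W=\sum_{j\ge0}A^{mj}V$.

The Skolem–Mahler–Lech theorem (see Everest et al., 2003) states that a nonzero linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no ratio of two distinct roots is a root of unity. Apply it to the entries of $j\mapsto CA^{r+mj}z$ for $z\in V$. It shows that $\{j:CA^jV\ne0\}$ has density $d(W)$.

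Let $\ell_1\ge\ell_2\ge\cdots$ be the numbers $\log(|\lambda|/\omega_1)$ for the eigenvalues $\lambda^m$ of $A^m|_W$. The spectral radius formula for the $k$-th exterior power gives

$$\limsup_{L\to\infty} f_L(V)/L\le\ell_1+\dots+\ell_k-g_kd(W).$$

By Step 1, $\ell_1+\dots+\ell_k\le H_W<d(W)\log M_\sigma$. The complexification of $W$ contains an eigenvector of $A^m$ for the value $\lambda^m$ that gives $\ell_1$, so $d(W)\ge d_\lambda$. Thus (4) also gives $\ell_1+\dots+\ell_k\le k\ell_1<d(W)\,k\log(\omega_a/\omega_1)$. Therefore $f_L(V)\to-\infty$.

*Step 3: uniformity.* Each $f_L$ is upper semicontinuous on the compact Grassmannian, and $f_{L+L'}(V)=f_L(V)+f_{L'}(A^LV)$. The open sets $\{f_L<-1\}$ cover the Grassmannian, so those with $L\le L_0$ do, for some $L_0$. Cutting an orbit into such stretches gives $f_L\le c-\lfloor L/L_0\rfloor$.

Fix $L$ with $f_L<\log\varepsilon$ everywhere, for all $k$. As $\delta\downarrow0$, the sets on which (5) holds form an increasing open cover. By compactness, one of them is the whole Grassmannian. ∎

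**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and $0<\omega_1\le\omega_a$. If (4) holds, there is a scheme such that, for every attack sequence and every $s$,*

$$\operatorname{diam}A^sX_s\le c\,\omega_1^{s-\Phi(s)}\omega_a^{\Phi(s)}. \tag{6}$$

*Conversely, if some scheme satisfies (6) for every attack sequence, then (4) holds with $\le$ in place of $<$.*

*Proof.* *Sufficiency.* If $A$ is singular, wait $n$ steps and work on $\operatorname{im}A^n$ with initial state $A^nx_0$. This preserves the nonzero eigenvalues and the numbers $d_\lambda$. So assume that $A$ is invertible.

Put $E_s=\omega_1^{s-b(s)}\omega_a^{b(s)}$, $G_i=G^{n+1-i}$ and $\Pi_k=G_1\cdots G_k$, where $G$ is large. Use Section 3.1 with $\tau=1$, $q=n$ and $D_k=G_{k+1}E_sA^{-s}\mathbb B$. We prove by induction over windows that $Q=A^sX_s/E_s$ satisfies

$$\mathcal V_k(Q)\le\Pi_k,\qquad k=1,\dots,n. \tag{7}$$

The case $k=1$ implies (6), because $b\le\Phi$ and windows have fixed length. For large $G$, (7) holds at $s=0$.

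Assume (7) at $s$. Let $Y=A^sX_{s+L}/E_s\subset Q$, and let $b'$ be the number of blocked samples in the window. The next normalized set is

$$Q'=\omega_1^{-L}(\omega_1/\omega_a)^{b'}A^LY .$$

Put $\phi_k=\operatorname{vol}(Y+G_{k+1}\mathbb B)/\operatorname{vol}(Q+G_{k+1}\mathbb B)$ and $\mathcal V_0=\Pi_0=1$. By (F1) and (7),

$$\operatorname{vol}(Q+G_{k+1}\mathbb B)\le c\max_{0\le j\le n}\Pi_jG_{k+1}^{n-j}=c\,\Pi_kG_{k+1}^{n-k}.$$

Applying (F1) to $Y$ then gives $\mathcal V_k(Y)\le c_0\phi_k\Pi_k$, with $c_0$ depending only on $n$. Take $L$ and $\delta$ from Lemma 3.2 with $\varepsilon=1/(2nc_0)$. Constants below may depend on $L$, $\delta$ and $\sigma$, but not on $G$.

Let $\Theta=\max\{1,\|A^L\|/\omega_1^L\}^n$. If $\mathcal V_k(Q)\le\Pi_k/\Theta$, then $\mathcal V_k(Q')\le\Pi_k$ at once. Otherwise (7) and (F1) give $a_k(Q)\ge G_k/c$ and $a_{k+1}(Q)\le cG_{k+1}$, where $a_{n+1}=0$.

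Let $V$ be spanned by the $k$ longest axes of $Q$. For $z_i\in Y-Y$, the component of $z_1\wedge\dots\wedge z_k$ orthogonal to $\wedge^kV$ has norm at most $c\,a_1\cdots a_{k-1}a_{k+1}\le c\,\Pi_k/G$. Therefore

$$\mathcal V_k(Q')/\Pi_k\le c_0\,\chi_L(V)\,\omega_1^{-kL}(\omega_1/\omega_a)^{kb'}\phi_k+c/G. \tag{8}$$

There are two cases.

- *$D_k$ is active at $s+j$ for all $j\in J_\delta(V)$.* Each of these times is a delivery or a blocked sample, so $n_k+b'\ge\#J_\delta(V)$. Lemma 3.1 gives $\phi_k\le nM_\sigma^{-n_k}$. By (5), the right side of (8) is at most $1/2+c/G$.
- *$D_k$ is inactive at $s+j$ for some $j\in J_\delta(V)$.* Choose a unit vector $\eta$ such that $\xi=\eta^\top CA^j$ has norm at least $\delta$ on $V$. Then $w(Q,\xi)\ge G_k/c$, while inactivity gives $w(Y+G_{k+1}\mathbb B,\xi)\le cG_{k+1}$. By (F2), $\phi_k\le c/G$, so the right side of (8) is at most $c/G$.

For large $G$, (7) follows in both cases.

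*Necessity.* Without attacks there are at most $M^s$ records at time $s$. Let $V$ be the spectral subspace of the eigenvalues with $|\lambda|>\omega_1$. Then $A^s(X_0\cap V)$ is covered by $M^s$ sets of diameter at most $c\,\omega_1^s$. Comparing volumes in $V$ gives $H(\omega_1)\le\log M$.

Next take $z$ attaining $d_\lambda$, and attack exactly when $CA^sz\ne0$. The initial state $0$ and small multiples of $\operatorname{Re}z$ and $\operatorname{Im}z$ produce the same record. When $m$ divides $s$, we get $\Phi(s)=d_\lambda s$ and $\operatorname{diam}A^sX_s\ge|\lambda|^s/c$. Comparing with (6) completes the proof. ∎

**Corollary 3.1.** *Let Assumptions 2.1–2.4 hold and $\log M>H(1)$. Then an exponentially stabilizing scheme exists whenever*

$$\rho<\rho_0:=\sup_{\substack{0<\theta<1\\ H(\theta)<\log M}}\ \min_{|\lambda|>\theta}\ d_\lambda\frac{\log(1/\theta)}{\log(|\lambda|/\theta)}. \tag{9}$$

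*Moreover, $\rho_0$ is the supremum of the right side of (1) over all pairs with $\omega_1<1$ for which some scheme satisfies (6).*

*Proof.* Given $\theta$ as in (9), take $\omega_1=\theta$ and take $\log(\omega_a/\theta)$ slightly above $\max_\lambda d_\lambda^{-1}\log(|\lambda|/\theta)$. Then (4) holds, and the right side of (1) is arbitrarily close to the minimum in (9). Under (1), Assumption 2.4 and Lemma 2.1 turn (6) into the decay rate $\omega_1^{1-\rho}\omega_a^\rho<1$.

Conversely, an attainable pair satisfies (4) after both factors are multiplied by $1+\varepsilon$. Use $\theta=(1+\varepsilon)\omega_1$ in (9) and let $\varepsilon\to0$. ∎

**Remark 3.1 (Relation to earlier conditions).** Both Liu et al. (2023, Thm. 4.1) and Wakaiki et al. (2020, Cor. 3.13 of the arXiv version) are proved through a bound of the form (6). Hence (9) contains both conditions, for every choice of their gains and coordinates.

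## 4 Self-triggered Control: Generic Plants

We now drop the requirement (6) and ask only for stability. We also prescribe the inter-sampling time.

### 4.1 Regular plants

Let $A^{[k]}$ and $C^{[k]}$ denote the $k$-th compound matrices, that is, the maps induced on $k$-fold exterior products.

**Definition 4.1.** For $1\le k\le\min\{p,n\}$, the pair $(C,A)$ is *$k$-regular* if $A$ is invertible and $(C^{[k]},(A^{[k]})^j)$ is observable for every $j\ge1$.

By the Hautus test, an observable pair with invertible $A$ is $1$-regular if no ratio of distinct eigenvalues is a root of unity.

For $p\le n$, almost every pair is $p$-regular. Indeed, for each $j$ the determinant of the observability matrix is a polynomial in $(C,A)$. It is nonzero when $A$ is diagonal with distinct prime entries and $C$ is a Vandermonde matrix with distinct nodes.

**Lemma 4.1.** *Let $(C,A)$ be $k$-regular and $\varepsilon>0$. For every large $L$ there is $c$ with the following property. Let $J\subset\{0,\dots,L-1\}$ have at least $\varepsilon L$ elements, and let $\mathcal E$ be a centered ellipsoid with semi-axes $a_1\ge\dots\ge a_n$.*

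1. *If $CA^jz\in CA^j\mathcal E$ for all $j\in J$, then $z\in c(\mathcal E+a_k\mathbb B)$.*
2. *If $k=p$, then $CA^j\mathcal E\supset(a_p/c)\mathbb B$ for some $j\in J$.*

*Proof.* By Szemerédi (1975), for large $L$ every such $J$ contains an arithmetic progression of length $\binom nk$. So the maps $(CA^j)^{[k]}$, $j\in J$, have no common kernel. There are finitely many sets $J$, and hence

$$|\zeta|\le c\max_{j\in J}|(CA^j)^{[k]}\zeta|\qquad\text{for all }\zeta\in\wedge^k\mathbb R^n. \tag{10}$$

Let $e_1,\dots,e_n$ be the orthonormal axis directions of $\mathcal E$. For $i\le k$ take $\zeta=z\wedge e_1\wedge\dots\wedge e_{i-1}\wedge f$, where $f$ is a product of $k-i$ orthonormal vectors orthogonal to the preceding factors. Then $|\zeta|$ is the distance from $z$ to $\operatorname{span}\{e_1,\dots,e_{i-1}\}$.

For each $j\in J$, we may replace $z$ by a point of $\mathcal E$ without changing $(CA^j)^{[k]}\zeta$. So (10) gives $|\zeta|\le ca_i$. Thus $|e_i^\top z|\le c\max\{a_i,a_k\}$ for all $i\le n$, which proves 1.

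For 2, take $\zeta=e_1\wedge\dots\wedge e_p$. On $\operatorname{span}\{e_1,\dots,e_p\}$, some $CA^j$ with $j\in J$ has determinant at least $1/c$ in modulus. Its norm is at most $c$, so its smallest singular value there is bounded below. ∎

For $\omega\in(0,1]$ put

$$\theta=(\omega\mu^{-\rho})^{1/(1-\rho)},\qquad \beta_i=\min\big\{|\lambda_i|,\ (\omega|\lambda_i|^{-\rho})^{1/(1-\rho)}\big\},$$

and number the eigenvalues so that $\beta_1\ge\dots\ge\beta_n$. Define

$$R_k(\rho,\omega)=\frac1{1-\rho}\sum_{i=1}^n\log^+\frac{|\lambda_i|}{\omega}+\sum_{i=k}^n\log^+\frac{\beta_i}{\theta}. \tag{11}$$

Since $\min\{\beta_i,\theta\}=\min\{|\lambda_i|,\theta\}$, we also have

$$R_k=\sum_{i<k}\log\frac{|\lambda_i|}{\beta_i}+\sum_{i\ge k}\log\frac{|\lambda_i|}{\min\{|\lambda_i|,\theta\}}. \tag{12}$$

Our numbering minimizes the right side of (12) among all numberings. Each term is continuous and nonincreasing in $\omega$, and a term with $|\lambda_i|=\mu$ equals $\log(\mu/\omega)/(1-\rho)$. Hence $R_k$ is continuous and strictly decreasing in $\omega$.

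From now on we use real Jordan coordinates. Then $A=U\Lambda=\Lambda U$, where $\Lambda=\operatorname{diag}(|\lambda_i|)$ and $\|U^{\pm s}\|\le P(s)$.

### 4.2 Sufficiency

**Lemma 4.2.** *Let Assumptions 2.1–2.4 hold and $(C,A)$ be $k$-regular. If $\omega\in(0,1)$ and $\log M>\tau R_k(\rho,\omega)$, then a scheme with dwell time $\tau$ attains the decay rate $\omega$.*

*Proof.* The hypothesis persists when $\omega$ is slightly decreased. By Lemma 2.1, it therefore suffices to achieve $\operatorname{diam}A^sX_s\le P(s)M^{2\varepsilon s}\omega^s$ for any given $\varepsilon>0$. Choose $\sigma$ with $\log M_\sigma>\tau R_k$, and choose $L\ge1/\varepsilon$ as in Lemma 4.1.

Put $T=(s-b(s))/(1-\rho)$ and $E_s=\theta^{s-b(s)}\mu^{b(s)}=\omega^T\mu^{s-T}$. Use Section 3.1 with the single body $D(s)=\prod_i[-r_i,r_i]$, where

$$r_i=\min\{1,(\omega/|\lambda_i|)^T\}\quad(i<k),\qquad r_i=\min\{1,E_s|\lambda_i|^{-s}\}\quad(i\ge k).$$

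Assumption 2.4 gives $s-T\le\kappa/(1-\rho)$. Checking the two forms of $r_i$, we obtain for all $i$

$$\min\{1,E_s|\lambda_i|^{-s}\}\le c\,r_i,\qquad |\lambda_i|^sr_i\le c\,\omega^s. \tag{13}$$

Adding the edges of the box one at a time gives

$$\Psi_s:=\frac{\operatorname{vol}(X_s+D(s))}{\operatorname{vol}D(s)}=\sum_{I\subset\{1,\dots,n\}}\frac{\operatorname{vol}_I(X_s)}{\prod_{i\in I}2r_i}. \tag{14}$$

Here $\operatorname{vol}_I$ is the volume of the projection on the coordinates in $I$, and $\operatorname{vol}_\emptyset=1$.

Consider a window with $b'$ blocked samples. Since $|\lambda_i|\le\mu$, the quantity $\log(r_i(s)/r_i(s+L))$ is at most $L-b'$ times the $i$-th term of (12). By (14), replacing $D(s)$ with $D(s+L)$ multiplies the volume ratio by at most $e^{(L-b')R_k}$. Let $J$ be the set of $j<L$ for which $D(s)$ is inactive at $s+j$.

*Case $\#J<\varepsilon L$.* Every step is a delivery, one of the $\tau-1$ steps after a delivery, a blocked sample, or inactive. So the number of deliveries is at least $(L-b')/\tau-\varepsilon L-1$. Lemma 3.1 gives $\Psi_{s+L}\le M^{2\varepsilon L}\Psi_s$.

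*Case $\#J\ge\varepsilon L$.* Let $z\in X_{s+L}-X_{s+L}$ and $\mathcal E=A^s\operatorname{diag}(r_i)\mathbb B$. Inactivity gives $CA^j(A^sz)\in c\,CA^j\mathcal E$ for $j\in J$. Since $|\lambda_i|^sr_i\le E_s$ for $i\ge k$, the $k$-th semi-axis of $\mathcal E$ is at most $P(s)E_s$. Lemma 4.1 yields

$$|z_i|\le P(s)\big(r_i+E_s|\lambda_i|^{-s}\big).$$

Also $|z_i|\le c$, because $X_{s+L}\subset X_0$. By (13), $|z_i|\le P(s)r_i$, and hence $\Psi_{s+L}\le P(s)$.

Together the two cases give $\Psi_s\le P(s)M^{2\varepsilon s}$. By (14), $X_s$ has width at most $2r_i\Psi_s$ in coordinate $i$. The second bound in (13) now proves the claim at the start of each window, and hence at all times. ∎

### 4.3 Necessity

A long attack forces the controller to know the fastest mode very accurately in advance. We show that convex cells cannot supply this accuracy while $p$ directions of the state remain much more uncertain.

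**Lemma 4.3.** *Let Assumptions 2.1–2.4 hold and $(C,A)$ be $p$-regular. If a scheme with average inter-sampling time at least $\tau$ attains a decay rate $\omega\in(0,1)$, then $\log M\ge\tau R_p(\rho,\omega)$.*

*Proof.* Suppose that $R:=(\log M)/\tau<R_p$. Run the scheme without attacks, with $x_0$ uniformly distributed on $X_0$. There are at most $ce^{Rs}$ possible sets $X_s$, and almost surely $X_s$ has positive volume.

*Step 1: a burst.* The attack occupying $[s,T)$ with $T=\lfloor s/(1-\rho)\rfloor$ is admissible for every $\kappa\ge0$. Under this attack all points of $X_s$ give the same record at time $T$, so $\operatorname{diam}A^TX_s\le c\,\omega^T$. Together with $X_s\subset X_0$, this gives

$$|z_i|\le P(s)\,(\beta_i/|\lambda_i|)^s\qquad\text{for all }z\in X_s-X_s. \tag{15}$$

By monotonicity of singular values, $a_i(A^sX_s)\le P(s)\beta_i^s$.

*Step 2: $p$ long axes.* The probability that $\operatorname{vol}X_s<s^{-2}e^{-Rs}$ is at most $cs^{-2}$. By the Borel–Cantelli lemma and (F1), almost surely

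$$\prod_ia_i(A^sX_s)\ge|\det A|^se^{-Rs}/P(s)\quad\text{for all large }s.$$

By (12) and $R<R_p$, we can choose $\theta<\theta_1<\theta_2<\mu$ with

$$\prod_{i<p}\beta_i\prod_{i\ge p}\min\{\beta_i,\theta_2\}<|\det A|\,e^{-R}.$$

For large $s$, the inequality $a_p(A^sX_s)\le\theta_2^s$ would contradict these two displays and Step 1. So almost surely $a_p(A^sX_s)>\theta_2^s$ for all large $s$.

*Step 3: few thin times.* Call $s$ *thin* if $CA^s(X_s-X_s)$ does not contain $\theta_1^s\mathbb B$. Let $I_s$ be the number of thin times in $[0,s)$. Fix $\varepsilon>0$ and $L$ as in Lemma 4.1.

For large $s$, Step 2 shows that $A^s(X_{s+L}-X_{s+L})$ contains a centered ellipsoid whose $p$-th semi-axis is at least $\theta_2^s/c$. If $[s,s+L)$ contained $\varepsilon L$ thin times, part 2 of Lemma 4.1 would give a thin time $t\in[s,s+L)$ with $CA^t(X_t-X_t)\supset(\theta_2^s/c)\mathbb B$. This is impossible for large $s$, as $\theta_2>\theta_1$. Hence $I_s/s\to0$ almost surely.

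*Step 4: chords along the fastest mode.* Let $v$ be a coordinate vector whose eigenvalue has modulus $\mu$. The corresponding $\beta_i$ equals $\theta$. Put $Z_s=S_{X_s}(v)/\operatorname{vol}X_s$. By (15) and (F3),

$$Z_s\ge(\mu/\theta)^s/P(s). \tag{16}$$

Condition on the record at time $s$. Write $X=X_s$, and let $Y$ range over the possible sets $X_{s+1}$ of positive volume, of which there are at most $M$. The conditional mean of $Z_{s+1}$ is $\sum_YS_Y(v)/\operatorname{vol}X$. By monotonicity it is at most $MZ_s$.

If $s$ is not thin, there are $z\in X-X$ and $0\le\alpha\le P(s)(\mu/\theta_1)^s$ such that $v'=v-\alpha z$ lies in $\ker CA^s$. The transmitted symbol is constant on lines parallel to $v'$. So the projections of the sets $Y$ along $v'$ are disjoint, and $\sum_YS_Y(v')\le S_X(v')$. By (F3),

$$\sum_YS_Y(v)\le S_X(v')+M\alpha S_X(z)\le S_X(v)+(M+1)n\alpha\operatorname{vol}X .$$

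Whether $s$ is thin is determined by the record. Combining the thin and non-thin cases,

$$\mathbb E\big[M^{-I_{s+1}}Z_{s+1}\big]\le\mathbb E\big[M^{-I_s}Z_s\big]+P(s)(\mu/\theta_1)^s .$$

Summing and using (16), we get $\mathbb E[M^{-I_s}]\le P(s)(\theta/\theta_1)^s$, which decays exponentially. But Step 3 gives $\mathbb E[M^{-I_s}]\ge\frac12M^{-\varepsilon s}$ for every $\varepsilon>0$ and all large $s$. This is a contradiction. ∎

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, $(C,A)$ be $p$-regular, and $\tau\in\mathbb N$. An exponentially stabilizing scheme with average inter-sampling time at least $\tau$ exists if and only if*

$$\frac{\log M}{\tau}>R_p(\rho,1). \tag{17}$$

*In that case the scheme can be chosen with dwell time $\tau$, and the infimum of the attainable decay rates is the unique solution $\omega$ of $\tau R_p(\rho,\omega)=\log M$.*

*Proof.* The function $R_p(\rho,\cdot)$ is continuous and strictly decreasing on $(0,1]$, and it tends to infinity as $\omega\to0$. Apply Lemma 4.2 with $k=p$ and Lemma 4.3. ∎

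**Remark 4.1 (The cost of output quantization).** At $\omega=1$, the first sum in (11) is $H(1)/(1-\rho)$, which has the form of the state-measurement rate of Feng et al. (2021). The second sum is an additional penalty. For $k=p$ and $\rho>0$, it is positive exactly when at least $p$ eigenvalues satisfy $\theta<|\lambda_i|<\mu$. These eigenvalues may be stable.

**Remark 4.2 (One output).** Since $R_1=H(\theta)$, for $p=1$ condition (17) reads

$$\rho<\frac{\log(1/\theta_*)}{\log(\mu/\theta_*)},\qquad\text{where }\prod_i\max\{1,|\lambda_i|/\theta_*\}=M^{1/\tau}. \tag{18}$$

So (1) becomes necessary and sufficient with $\omega_1=\theta_*$ and $\omega_a=\mu$. By Lemma 4.2, (18) remains sufficient for every $1$-regular plant with several outputs.

**Remark 4.3 (Scope).** Regularity cannot be dropped. For $A=\operatorname{diag}(2,-2)$ and $C=[1\;\,1]$, jamming the even steps hides the state $[1\;\,1]^\top$. Thus $\rho=1/2$ with $\kappa=1$ is intolerable for every $M$, although the bound in (18) tends to $1$ as $M\to\infty$.

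Lemma 4.3 uses the convexity of the cells and the long bursts that Assumption 2.4 permits. It does not cover encoders that store unquantized past outputs, or attack budgets imposed on every time interval.

## 5 Numerical Examples

All values below are evaluated from the formulas above.

*One output.* Let $A=\operatorname{diag}(2,1)$ and $C=B^\top=[1\;\,1]$. Then $R_1(\rho,1)=\frac{1+\rho}{1-\rho}\log2$. For $M=32$ and $\tau=1$, stabilization is possible exactly when $\rho<2/3$. The first sum in (11) alone would suggest $4/5$.

Liu et al. (2023) require $N>\Gamma\|L_o\|_\infty\|C\|_\infty/(1-\gamma)$, where $L_o$ is the observer gain and $\|(A-L_oC)^s\|_\infty\le\Gamma\gamma^s$. The first entry $l$ of $L_o$ equals $\det(2I-A+L_oC)\ge(2-\gamma)^2$, and $\Gamma\gamma\ge|2-l|+|l|\ge2$. Their condition therefore forces

$$N>\frac{4(2-\gamma)^2}{\gamma(1-\gamma)}\ge32 .$$

In these coordinates it gives no guarantee at $N=32$, even without attacks.

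*Two outputs.* Let $A=\operatorname{diag}(4,2,1)$, $B=I$, and let $C$ have rows $(1,1,1)$ and $(0,1,2)$. Then $A^{[2]}=\operatorname{diag}(8,4,2)$ and $C^{[2]}=[1\;\,2\;\,1]$, so the pair is $2$-regular. Here $R_2(\rho,1)=\frac{3+\rho}{1-\rho}\log2$. For $M=64$ and $\tau=1$ the exact threshold is $3/7$, whereas the best bound of the form (1) is $\rho_0=1/3$.

*Batch reactor.* Take the model in Liu et al. (2023, Sec. 5), with sampling period $0.005$ and $M=101^2$. Its continuous-time matrix has trace $-11.668$ and eigenvalues close to $2.0$, $-1.8$ and $-6.0\pm1.6i$. The sampled pair is $1$-regular, because the data are rational and $\pi$ is transcendental.

Condition (18) guarantees stability for $\rho\le0.99$ with $\tau=1$, and for $\rho\le0.92$ with dwell time $\tau=20$. The bound reported there for the standard observer, with inter-sampling times of at most $20$, is $0.0042$.

## 6 Conclusions

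For noise-free controllable and observable plants with convex output quantizers, we found the best constants in the DoS condition (1). For $p$-regular plants we determined the exact trade-off between packet size, inter-sampling time, attack ratio and decay rate.

The exact threshold for non-regular plants remains open. Our schemes compute volumes of inflated polytopes, so they are much heavier than a uniform quantizer with a Luenberger observer, and we have not estimated the transient constant $\Omega$. Finding simple schemes that approach (17) is a natural next step.
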